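\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsfonts,amsmath}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{frontmatter}

\title{Singular Controls of the Flat Triangular Form with Two Inputs:
Intrinsic Singularities for Generic Drifts in Dimension at Least Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triangular form compatible with the chained form is flat wherever $n-2$
regularity conditions hold, $n$ being the number of states. This work shows
that, for $n\geq 8$ and a generic smooth drift, the conditions from the sixth
on are also necessary. Where one of them fails there is no smooth
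time-invariant flat output, however many derivatives of the controls it may
involve. Indeed, flatness at such a point forces the Taylor series of the drift
to satisfy an algebraic partial differential equation. For these generic
drifts, the intrinsic singularities contain hypersurfaces that disconnect the
flatness domain, although the linearized system is hyper-regular on a dense
part of them. An explicit analytic example answers a question of Kaminski,
L\'evine and Ollivier.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $n\geq 4$ and take the system in triangular form
\begin{equation}\label{tf}
\begin{split}
\dot z_j&=\phi_j(z_1,\dots,z_{j+1},z_n)+z_{j+1}v_1,\qquad 1\leq j\leq n-2,\\
\dot z_{n-1}&=v_2,\\
\dot z_n&=v_1,
\end{split}
\end{equation}
with state $z\in\mathbb{R}^n$, control $v\in\mathbb{R}^2$ and smooth functions
$\phi_j$. Silveira, Pereira da Silva and Rouchon \cite{SPR} characterized the
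systems that static feedback brings to this form. They noted that $(z_1,z_n)$
is a flat output wherever none of the functions
\[
h_j=v_1+\partial\phi_j/\partial z_{j+1},\qquad 1\leq j\leq n-2,
\]
vanishes. At each state this excludes up to $n-2$ parallel lines from the
plane of controls. The question treated here is whether these lines are a
defect of that particular output or of the system. In the terminology of
\cite{KLO18}, a singularity is \emph{apparent} if some other flat output is
regular there, and \emph{intrinsic} otherwise.

The main result (Theorem~\ref{main} in Section~\ref{mr}) states that, if
$i\geq6$ and \eqref{tf} is flat at a point where $h_i=0$, then the Taylor
series of $\phi_i$ satisfies an algebraic partial differential equation whose
coefficients are built from $z$ and the other $\phi_j$. Hence, for $n\geq8$ and
a generic drift, every point of the hypersurfaces $h_6=0,\dots,h_{n-2}=0$ is an
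intrinsic singularity (Corollary~\ref{gen}). Flat outputs are taken smooth and
time-invariant, and no bound is imposed on their order. The first five
hypersurfaces are not treated, and neither are polynomial drifts.

The closest earlier results are of two kinds. Firstly, Li, Nicolau and
Respondek \cite{LNR} described all the flat outputs of \eqref{tf} that depend
on the state alone. These are all singular where $h_2\cdots h_{n-2}=0$. This
does not settle the question, because a flat output may have to depend on
derivatives of the controls \cite{GKS}. The lack of a bound on their number is
the usual obstacle to proving non-flatness (see e.g.\ \cite{AP}). Secondly,
Kaminski, L\'evine and Ollivier \cite{KLO18,KLO20,Oll} gave criteria for
intrinsic singularities that cover outputs of every order. Their criteria
detect a loss of controllability of the linearized system. They asked how
generally this accounts for all the intrinsic singularities of a flat system,
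and knew no example in which it does not \cite[Remark~4]{KLO18}.
Example~\ref{ex1} is such an example. To the best of the author's knowledge, it
is the first system, flat on an open dense set, that is shown to have a whole
hypersurface of intrinsic singularities which the linearization does not
detect. Unlike a set of higher codimension, a hypersurface cannot always be
avoided in motion planning (Example~\ref{ex2}).

The proof has two parts. The first one holds for every drift and every flat
output $y$. It passes from a few state variables to a finite jet of $y$ by
adding at most two functions at a time, so that all the intermediate level sets
are algebraic in suitable jet coordinates (Proposition~\ref{chain}). The second
part restricts this chain to $h_i=0$. A generic $\phi_i$ has no exceptional
intersections with algebraic sets, and this prevents the chain from
degenerating there. At the end of the chain, however, it has to degenerate if
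$y$ is regular.

Some classical ideas are used along the way. The first part starts from the
observation behind the ruled manifold criterion \cite{Slu,Rou}, and
Lemma~\ref{plateau} contains a descent in the manner of Cartan \cite{Car}.
Step~2 of Lemma~\ref{jump} is the auxiliary polynomial argument of
transcendence theory. Lemma~\ref{count} is an inequality of Schanuel type for a
generic function, in the spirit of \cite{Zil}.

Section~\ref{mp} introduces the algebraic setting. Section~\ref{kr} recalls the
known results on singularities and evaluates the known criterion on
\eqref{tf}. Section~\ref{mr} proves the main result and its corollary and gives
two examples.

\section{Mathematical Preliminaries}\label{mp}

A \emph{point} is an infinite jet $p=(z,v,\dot v,\dots)$, and the set of points
has the product topology. System \eqref{tf} is \emph{flat at $p$} if, near $p$,
there are two smooth functions $y=(y_1,y_2)$ of finitely many coordinates such
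that all the $dy_\nu^{(j)}$ are independent and $z,v$ are smooth functions of
finitely many $y_\nu^{(j)}$. These points form an open set, the \emph{flatness
domain}. From now on, $x=z_n$, so that $\dot x=v_1$.

All functions are replaced by their Taylor series at a fixed point $p$, which
avoids constant rank assumptions. Let $\mathcal O$ be the ring of formal power
series at $p$, each in finitely many coordinates, and $K$ its field of
fractions. Let $\Omega$ be the $K$-vector space with basis
$dz,dv,d\dot v,\dots$. A linear functional on $\Omega$ acts on $K$ as a
derivation. The time derivative $D$ acts on $K$ and on $\Omega$, and it
commutes with $d$. A \emph{coordinate system} is a family in $K$ whose
differentials form a basis of $\Omega$. It determines commuting partial
derivatives.

A finite-dimensional subspace $I\subset\Omega$ is \emph{integrable} if
$d\omega(X,X')=0$ for all $\omega\in I$ and all $X,X'$ that annihilate $I$. It
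is \emph{closed} if it has a basis $d\zeta_1,\dots,d\zeta_m$, and the
$\zeta_\nu$ are then called coordinates of $I$. A closed subspace is
integrable, and one associates with it the field
\[
K_I=\{g\in K \mid dg\in I\}.
\]
Since $d^2=0$, this field is stable under the $\partial/\partial\zeta_\nu$. A
\emph{vector field on $I$} is a combination of the
$\partial/\partial\zeta_\nu$ with coefficients in $K_I$. Elements whose
differentials are independent modulo $I$ are algebraically independent over
$K_I$.

A \emph{model} is a closed subspace $B$ such that the spaces
$B_e=B+DB+\dots+D^eB$ have dimension $\dim B+2e$ and exhaust $\Omega$. It plays
the role of a state space. Functions $a,b\in K_B$ are \emph{generators} of $B$
if $d\dot a,d\dot b$ are independent modulo $B$. Coordinates of $B$ and the
$a^{(r)},b^{(r)}$, $r\geq1$, then form a coordinate system. The \emph{order} of
a form relative to $B$ is the least $e\geq0$ such that the form lies in $B_e$.
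The order of $g\in K$ is that of $dg$. The operator $D$ raises a positive order
by exactly one.

Since the $h_j$ are nonzero in $K$, each space
\[
Z^q=\spn\{dz_1,\dots,dz_q,dx\},\qquad 1\leq q\leq n-1,
\]
is a model with generators $z_q,x$. Fix one of them, $Z=Z^q$, and denote by $u$
the coordinate system formed by $z_1,\dots,z_q,x$ and the $z_q^{(r)},x^{(r)}$,
$r\geq1$. For a closed $I\supset Z$, let $\A(I)$ be the algebraic closure of
$K_I(u)$ in $K$. The space $I$ is called \emph{algebraic} if $\A(I)$ has a
transcendence basis over $K_I$ whose differentials are independent modulo $I$.
Geometrically, the level sets of the functions in $K_I$ are algebraic in the
coordinates $u$. The space $Z$ itself is algebraic.

\begin{proposition}\label{alg}
Let $I$ be algebraic and $\A=\A(I)$. Then:
\begin{enumerate}[1)]
\item $\A$ is stable under $D$ and under the partial derivatives of any
coordinate system contained in $\A$;
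\item elements of $\A$ are algebraically independent over $K_I$ if and only if
their differentials are independent modulo $I$;
\item $I+K\,dg$ is algebraic, for every $g\in\A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\zeta$ be coordinates of $I$ and $T$ a transcendence basis as in the
definition. Differentiating minimal polynomials shows that $d\A$ lies in the
$\A$-span of $d\zeta,dT$. As $u\subset\A$, the family $(\zeta,T)$ is a
coordinate system. Any other one contained in $\A$ gives a basis of the same
$\A$-span. Together with $Du\subset\A$, this proves 1). The natural map
$K\otimes_{\A}\Omega_{\A/K_I}\to\Omega/I$ on K\"ahler differentials sends a
basis to a basis, which gives 2). For 3), if $dg\notin I$, complete $g$ to a
transcendence basis over $K_I$ and then remove $g$ from it.
\end{proof}

\section{Known Results on Singularities}\label{kr}

\begin{theorem}\cite{SPR,LNR}\label{reg}
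System \eqref{tf} is flat, with flat output $(z_1,z_n)$, at every point where
$h_1\cdots h_{n-2}\neq0$.
\end{theorem}

The linearization of the first $n-2$ equations of \eqref{tf} is
\begin{equation}\label{lin}
d\dot z_j=h_j\,dz_{j+1}+z_{j+1}\,d\dot x
+\sum_{s\leq j}\frac{\partial\phi_j}{\partial z_s}dz_s
+\frac{\partial\phi_j}{\partial x}dx .
\end{equation}
Write it as $P\,dz=0$, where $P$ is a matrix of differential operators in $D$.
One calls $P$ \emph{hyper-regular} at $p$ if, near $p$, it can be completed by
two rows to an invertible matrix of differential operators.

\begin{theorem}\cite[Proposition~2]{KLO18}\label{klo}
In the meromorphic setting of \cite{KLO18}, flatness at $p$ implies that $P$ is
hyper-regular at $p$.
\end{theorem}

This criterion gives no obstruction where a trajectory crosses one of the
hypersurfaces transversally. The verification is a standard manipulation of
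unimodular rows (cf.\ \cite{QR}).

\begin{proposition}\label{hyp}
If $h_i(p)=0$, $\dot h_i(p)\neq0$ and $h_j(p)\neq0$ for $j\neq i$, then $P$ is
hyper-regular at $p$, with operators as smooth as the $\phi_j$.
\end{proposition}
\begin{proof}
Each row $j\neq i$ of \eqref{lin} eliminates $dz_{j+1}$. There remains one
relation $P_1dz_1+P_2dx=h_i\,dz_{i+1}$, where $P_1$ has degree $i$ and a leading
coefficient $\kappa$ with $\kappa(p)\neq0$. The $i$-fold commutator of $P_1$
with $h_i$ is the invertible function $i!\,\kappa\,\dot h_i^{\,i}$. Expanding it
gives operators $U,V$ with $P_1U-h_iV=1$. Put $\alpha=dz_1+U(P_2-1)dx$ and
$\beta=dz_{i+1}+V(P_2-1)dx$. The relation becomes $dx=h_i\beta-P_1\alpha$.
Hence $\alpha,\beta$ provide the two missing rows.
\end{proof}

\section{Main Result}\label{mr}

Theorem~\ref{main} is obtained from six lemmas. In all of them, \eqref{tf} is
assumed to be flat at $p$ with flat output $y$, and $n\geq5$. Let $Y_m$ be the
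span of the $dy_\nu^{(j)}$ with $j\leq m$, so that $Y_m=0$ for $m<0$. One has
\begin{equation}\label{shift}
D\omega\in Y_m\iff\omega\in Y_{m-1}.
\end{equation}

Let $B\subsetneq Y_l$ be a model with $B\not\subset Y_{l-1}$, and let $a,b$ be
generators. By \eqref{shift}, they can be named so that $db\notin Y_{l-1}$.
Choose $c\in\{y_1^{(l)},y_2^{(l)}\}$ with $Y_l=Y_{l-1}+\spn\{db,dc\}$. The
$y_\nu^{(j)}$, $j<l$, and the $b^{(\rho)},c^{(\rho)}$, $\rho\geq0$, form a
coordinate system. In this system, put
\[
\xi_\rho=\partial/\partial b^{(\rho)},\qquad m_{j,\rho}=\xi_\rho a^{(j)},\qquad
\mu=\xi_0a,\qquad N=\dim Y_l-\dim B.
\]
The $\xi_\rho$ commute, $\xi_\rho$ annihilates $Y_{l+\rho-1}$, and
\begin{equation}\label{comm}
[\xi_\rho,D]=\xi_{\rho-1},\qquad m_{j+1,\rho}=Dm_{j,\rho}+m_{j,\rho-1},
\qquad\text{for }\rho\geq1.
\end{equation}
In particular, $m_{j,j}=\mu$, and $m_{j,\rho}=0$ for $\rho>j$. Orders are taken
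relative to $B$.

\begin{lemma}\label{basic}
In this setting:
\begin{enumerate}[1)]
\item For $j\leq N$, $a^{(j)}$ is a polynomial of degree at most $j$ in
$\dot b,\dots,b^{(j)}$ over $K_{Y_l}$. In particular,
$\dot a=\chi+\mu\dot b$ with $\chi,\mu\in K_{Y_l}$.
\item For $0\leq r\leq e\leq r+N$, no form in $B_e$ involves a $dc^{(\rho)}$
with $\rho>r$. The space $F_{e,r}=B_e\cap Y_{l+r}$ is spanned by $B$, by
$d\dot b,\dots,db^{(r)}$ and by
\[
\theta_j=da^{(j)}-\sum_{\rho>r}m_{j,\rho}\,db^{(\rho)},\qquad 1\leq j\leq e.
\]
Moreover, $F_{N,0}=Y_l$ and $F_{e,r}+DF_{e,r}=F_{e+1,r+1}$.
\item $F_{e,r}$ is integrable if and only if the $m_{j,\rho}$ in 2) have order
at most $e$. It is then a model, spanned by $B$, by $d\dot b,\dots,db^{(r)}$
and by the differentials of the coefficients of $\dot a,\dots,a^{(e)}$ as
polynomials in the $b^{(\rho)}$, $\rho>r$.
\end{enumerate}
\end{lemma}
\begin{proof}
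If $g\in K_{Y_l}$, then $\dot g$ is affine in $\dot b,\dot c$ over $K_{Y_l}$. So
$a^{(j)}$ is a polynomial of degree at most $j$ in the
$b^{(\rho)},c^{(\rho)}$, $1\leq\rho\leq j$. Let $N'$ be maximal such that
$a,\dots,a^{(N')}$ involve no $c^{(\rho)}$ with $\rho\geq1$. It is finite,
because the corresponding forms $\theta_j$ (with $r=0$) are independent in
$Y_l$. For $s\geq1$, the highest derivative of $c$ in $a^{(N'+s)}$ is exactly
$c^{(s)}$. Thus no form in $Y_l$ involves a $da^{(j)}$ with $j>N'$. It follows
that $Y_l=B\oplus\spn\{\theta_1,\dots,\theta_{N'}\}$ and $N'=N$. This gives 1)
and 2), the last equality by counting dimensions.

If $F_{e,r}$ is integrable and $X$ annihilates $B_e$, then
$Xm_{j,\rho}=-d\theta_j(X,\xi_\rho)=0$ for $\rho>r$. Conversely, if these
$m_{j,\rho}$ have order at most $e$, then the $\xi_\rho$, $\rho>r$, preserve
$K_{B_e}$. By Taylor's formula, the coefficients in 3) have order at most $e$.
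They lie in $K_{Y_{l+r}}$, and each $\theta_j$ is a combination of their
differentials. Hence $F_{e,r}$ is closed, and it is a model by 2).
\end{proof}

The model $B$ is \emph{affine} if $D=f+\dot b\,g_1+\dot a\,g_2$ on $K_B$, where
$f,g_1,g_2$ are vector fields on $B$. Put $\Delta=\spn\{g_1,g_2\}$ and
$\Delta_1=\Delta+[\Delta,\Delta]$. For a form $\omega\in B$ with coefficients in
$K_B$,
\[
D\omega=L_f\omega+\dot b\,L_{g_1}\omega+\dot a\,L_{g_2}\omega
+\omega(g_1)\,d\dot b+\omega(g_2)\,d\dot a.
\]
Thus the annihilator of $\Delta$ in $B$ is
$B'=\{\omega\in B\mid D\omega\in B\}\subset Y_{l-1}$, and
\begin{equation}\label{second}
\omega\text{ annihilates }\Delta_1+[f,\Delta]\ \Longrightarrow\ D\omega\in B'.
\end{equation}

\begin{lemma}\label{ascent}
If $B$ is affine, $\Delta_1\neq\Delta$ and $[f,\Delta]\not\subset\Delta_1$, then
the order of $\mu$ is not equal to one.
\end{lemma}
\begin{proof}
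Suppose that it is. By Lemma~\ref{basic}, $\widehat B=F_{1,0}=B+K\,d\mu$ is a
model that contains $d\chi$. It is affine, with generators $\mu,b$ and
\[
\widehat f=f+\chi g_2,\qquad \widehat g_1=g_1+\mu g_2,\qquad
\widehat g_2=\partial/\partial\mu.
\]
One has $[\widehat g_2,\widehat g_1]=g_2$,
$[\widehat g_2,\widehat f]=\chi_\mu g_2$ and
$[\widehat f,\widehat g_1]\equiv[f,g_1]+\mu[f,g_2]$ modulo $\Delta_1$. Since
$\mu\notin K_B$, the five vector fields
\[
\widehat g_1,\quad \widehat g_2,\quad g_2,\quad [\widehat f,\widehat g_1],\quad
[g_1,g_2]
\]
are independent. So $\widehat B$ satisfies the hypotheses of the lemma. It is a
proper subspace of $Y_l$, since otherwise $\widehat B'=Y_{l-1}$ would be
integrable. Let $\widehat\mu=\xi_0\mu$.

Take a form $\omega$ on $\widehat B$ that vanishes on the first four fields and
equals $1$ on the fifth. By \eqref{second} and \eqref{shift},
$\omega\in Y_{l-2}$. Both $\xi_0$ and $\xi'=[\xi_0,D]$ annihilate $Y_{l-2}$, so
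$d\omega(\xi_0,\xi')=0$. On $K_{\widehat B}$ one has
$\xi_0=\xi_1D=\widehat g_1+\widehat\mu\,\widehat g_2$, and therefore
\[
\xi'\equiv[\widehat g_1,\widehat f]
+\big(\widehat\mu(\dot b+\chi_\mu)-\dot\mu\big)g_2 \pmod{\widehat g_2}.
\]
Furthermore, $d\omega(\widehat g_1,g_2)=-1$ and
$d\omega(\widehat g_2,g_2)=d\omega(\widehat g_1,\widehat g_2)=0$. Hence
$\widehat\mu(\dot b+\chi_\mu)-\dot\mu=\alpha+\beta\widehat\mu$ with
$\alpha,\beta\in K_{\widehat B}$, that is,
\[
\widehat\mu=\frac{\dot\mu+\alpha}{\dot b+\chi_\mu-\beta}.
\]
This function has order one relative to $\widehat B$. The construction can
therefore be repeated indefinitely inside $Y_l$, which is finite-dimensional.
\end{proof}

\begin{lemma}\label{plateau}
Let $l$ be least such that $Z^1\subset Y_l$. Then $Z^4\not\subset Y_l$.
\end{lemma}
\begin{proof}
Suppose that $Z^4\subset Y_l$ and take the affine model $B=Z^3$. The space $B'$
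is spanned by $\omega_j=dz_j-z_{j+1}dx$, $j=1,2$, and it lies in $Y_{l-1}$ by
\eqref{shift}. Thus $dx\notin Y_{l-1}$. With $a=z_3$ and $b=x$, the function
$\mu=z_4$ has order one. Lemma~\ref{ascent} gives $[f,\Delta]\subset\Delta_1$,
so $D\omega_1\in B'$ by \eqref{second}.

Let $m\leq l-1$ be least such that $\omega_1\in Y_m$. Since $Y_m$ is integrable
and $d\omega_1=dx\wedge\omega_2$, the forms $dx,\omega_2$ are dependent modulo
$Y_m$. As $\omega_2\in Y_{l-1}$ and $dx\notin Y_{l-1}$, this means that
$\omega_2\in Y_m$. Then $D\omega_1\in Y_m$ and $\omega_1\in Y_{m-1}$, a
contradiction.
\end{proof}

From now on $l$ is as in Lemma~\ref{plateau}, and $Z=Z^q$, where $q\leq3$ is
maximal such that $Z^q\subset Y_l$. Algebraic subspaces are understood with
respect to this $Z$.

\begin{lemma}\label{jump}
Let $B$ be an algebraic model with $Z\subset B\subsetneq Y_l$. Then
$I=B+\spn\{d\mu,d\chi\}$ is algebraic and strictly contains $B$. Moreover, there
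is a model $B^+$ with $I\subset B^+\subset Y_l$ that is spanned by
differentials of elements of $\A(I)$.
\end{lemma}
\begin{proof}
The space $I$ contains $d\dot a-\mu\,d\dot b\notin B$. By
Proposition~\ref{alg}, the $a^{(r)},b^{(r)}$, $r\geq1$, form a transcendence
basis $T$ of $\A(B)$ over $K_B$. Let $k$ be the order of $\mu$. If $k\leq1$,
then $I=F_{1,0}$ is a model. It is algebraic, with transcendence basis
$T\setminus\{\dot a\}$, and one takes $B^+=I$. Assume then that $k\geq2$. Note
that $k\leq N$, because $Y_l\subset B_N$.

\medskip\noindent\emph{(Step 1: leading terms.)} For $0\leq t\leq k-1$ and
$j\geq t$,
\begin{equation}\label{lead}
m_{j,j-t}=\binom{j-k}{t}\mu^{(t)}+\varepsilon_{j,t}.
\end{equation}
Here $\varepsilon_{j,0}=0$, and $\varepsilon_{j,t}$ has order less than $k+t$.
It is rational in $\mu$, the first partial derivatives of $\mu$ in the
coordinates given by $B,a,b$, and their time derivatives.

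This is proved by induction on $t$. For $1\leq t\leq k-1$, the identity
$\xi_{k-t}\mu=0$ reads
\[
\frac{\partial\mu}{\partial b^{(k-t)}}
+\sum_{j=k-t}^{k}\frac{\partial\mu}{\partial a^{(j)}}\,m_{j,k-t}=0.
\]
The same identity for $t=0$ shows that $\partial\mu/\partial a^{(k)}\neq0$.
Solving for $m_{k,k-t}$ gives \eqref{lead} for $j=k$. The other values of $j$
follow from \eqref{comm} and Pascal's rule.

Consequently, $m_{j,\rho}$ has order exactly $k+j-\rho$ for
$0\leq\rho\leq j<k$. In particular, $m_{k-1,1}$ has order $2k-2$. Since
$F_{N,0}=Y_l$ is integrable, Lemma~\ref{basic} gives $N\geq2k-2$.

\medskip\noindent\emph{(Step 2: $I$ is algebraic.)} Coordinates of $B_k$ are
given by those of $I$ and the $2k-2$ functions
\[
\sigma=(\dot b,\dots,b^{(k)},\ddot a,\dots,a^{(k-1)}).
\]
It suffices to show that $a^{(k)}$ is algebraic over $K_I(\sigma)$, for then
$T\setminus\{\dot a,a^{(k)}\}$ is the required transcendence basis. Let $M$ run
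over the monomials of degree at most $\delta$ in $\sigma,a^{(k)}$. Consider the
linear equations
\begin{equation}\label{aux}
\sum_M\kappa_M\,\partial_\sigma^\beta M=0,\qquad \kappa_M\in K_{B_k}.
\end{equation}
The number of unknowns grows like $\delta^{2k-1}$, and the number of
multi-indices with $|\beta|\leq k\delta$ grows like $\delta^{2k-2}$. For large
$\delta$, the equations with $|\beta|\leq k\delta$ thus have a nonzero solution.

Suppose that \eqref{aux} fails for this solution and some $\beta$, and let
$s>k\delta$ be the least length of such a $\beta$. Let
$\xi=\sum_{\rho=1}^k\epsilon_\rho\xi_\rho$, with real $\epsilon_\rho$ and
$\epsilon_1\neq0$. It annihilates $I$, and $\xi^sM=0$ by Lemma~\ref{basic}. By
the chain rule,
\[
0=\sum_M\kappa_M\,\xi^sM=\Phi(\xi\sigma),
\]
where $\Phi$ is a nonzero homogeneous polynomial of degree $s$ over $K_{B_k}$
that does not depend on the $\epsilon_\rho$. Now
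$\xi b^{(\rho)}=\epsilon_\rho$. For $2\leq j\leq k-1$, the functions
$\xi a^{(j)}$ have the distinct orders $k+j-1>k$, so they are algebraically
independent over $K_{B_k}$. This forces $\Phi=0$, a contradiction.

Thus the full system \eqref{aux} has a nonzero solution. Its solution space is
stable under the $\partial_\sigma$. A solution of minimal support with one entry
equal to $1$ is therefore annihilated by them, that is, it has entries in
$K_I$. The equation with $\beta=0$ is then the desired algebraic relation.

\medskip\noindent\emph{(Step 3: return to a model.)} Let $\A_e$ be the field of
elements of $\A(I)$ of order at most $e$. By Proposition~\ref{alg},
$D\A_e\subset\A_{e+1}$ and $\varepsilon_{j,t}\in\A_{k+t-1}$. For
$0\leq j\leq k-2$, put $e=k+j$ and $r=k-1-j$. One proves by induction on $j$
that
\begin{equation}\label{ind}
\xi_\rho\A_e\subset\A_e,\qquad\text{for all }\rho\geq r.
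\end{equation}
Coordinates of $B_e$ are given by those of $B$ and by
\[
\dot a,\dots,a^{(k-1)},\qquad \dot b,\dots,b^{(e)},\qquad \mu,\dots,\mu^{(j)}.
\]
They lie in $\A(I)$, so inclusions such as \eqref{ind} need only be checked on
them. The case $j=0$ is then clear. Let $j\geq1$.

The induction hypothesis and \eqref{comm} give $\xi_r\A_{e-2}\subset\A_e$ and
\[
\xi_\rho\mu^{(j)}\equiv\xi_{\rho-1}\mu^{(j-1)}\pmod{\A_e},\qquad
\text{for }\rho>r.
\]
Inserting \eqref{lead} in $\xi_{r+1}m_{k-1,r}=\xi_rm_{k-1,r+1}$ yields
$\xi_{r+1}\mu^{(j)}\equiv-\xi_r\mu^{(j-1)}$ modulo $\A_e$. So both of these
functions lie in $\A_e$, and
\begin{equation}\label{half}
\xi_\rho\A_e\subset\A_e\quad\text{for }\rho>r,\qquad
\xi_r\A_{e-1}\subset\A_e.
\end{equation}
It remains to show that $\lambda=\xi_r\mu^{(j)}$ lies in $\A_e$. By \eqref{half}
and \eqref{comm}, one has $\xi_{r-1}\A_{e-2}\subset\A_{e+1}$ and
$\xi_{r-1}\mu^{(j-1)}\equiv\lambda$ modulo $\A_{e+1}$. Inserting \eqref{lead} in
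$\xi_rm_{k-2,r-1}=\xi_{r-1}m_{k-2,r}$ yields $(j+1)\lambda\equiv-j\lambda$
modulo $\A_{e+1}$. Hence $\lambda\in\A_{e+1}$.

The order $e+1$ is excluded by means of Lemma~\ref{ascent}. By
Lemma~\ref{basic}, $Q=F_{e-1,r}$ and $C=F_{e,r}$ are models, and
$C=Q+K\,d\gamma$ for some $\gamma$ of order $e$. Since $e+1-r\leq2k-2\leq N$,
every $g\in K_C$ satisfies
\[
\dot g=g_0+(\xi_rg)\,b^{(r+1)},\qquad\text{with }g_0,\ \xi_rg\in K_{Y_{l+r}}.
\]
If $g\in K_Q$, then $\xi_rg$ and $g_0$ have order at most $e$ by \eqref{half},
so they lie in $K_C$. Thus $C\subset Y_{l+r}$ is affine with generators
$\gamma,b^{(r)}$, and the role of $\mu$ is played for $C$ by $\xi_r\gamma$.

The space $C'=F_{e-1,r-1}$ is not integrable, because $m_{k-1,r}$ has order
$e$. Hence $C\neq Y_{l+r}$, and $\Delta_1\neq\Delta$ for $C$. The forms
$\omega\in C'$ with $D\omega\in C'$ lie in $B_{e-2}\cap Y_{l+r-2}$. They have
codimension at least two in $C'$, since $C'\cap B_{e-2}$ is a proper subspace
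of $C'$ and contains $db^{(r-1)}\notin Y_{l+r-2}$. By \eqref{second},
$[f,\Delta]\not\subset\Delta_1$. So Lemma~\ref{ascent} applies to $C$.

By \eqref{half}, $\xi_r\gamma-\lambda\,\partial\gamma/\partial\mu^{(j)}$ has
order at most $e$. The factor $\partial\gamma/\partial\mu^{(j)}$ is nonzero,
because $\gamma$ has order $e$ and $\xi_e\gamma=0$. It follows first that
$d(\xi_r\gamma)\in F_{e+1,r}\subset C+DC$. Lemma~\ref{ascent} then gives
$d(\xi_r\gamma)\in C$, and hence $\lambda\in\A_e$. This proves \eqref{ind}.

For $j=k-2$, \eqref{ind} says that all the $\xi_\rho$, $\rho\geq1$, preserve
$\A_{2k-2}$. By Lemma~\ref{basic} and Taylor's formula, $B^+=F_{2k-2,0}$ has the
required properties.
\end{proof}

By Proposition~\ref{alg}, one can pass from $I$ to $B^+$ through algebraic
subspaces, adding one differential at a time. Iterating from $B=Z$ gives the
following result.

\begin{proposition}\label{chain}
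There is a chain $Z=I_0\subset I_1\subset\dots\subset I_s=Y_l$ of algebraic
subspaces in which each step raises the dimension by at most two. If $s\geq1$,
then $I_1=Z+\spn\{d\mu,d\chi\}$, where $\dot a=\chi+\mu\dot b$ and either
$(a,b)=(z_q,x)$, or $(a,b)=(x,z_q)$ and $\mu=0$.
\end{proposition}

The second alternative is the one in which $dx\in Y_{l-1}$.

Now fix $i$ with $6\leq i\leq n-2$ and $h_i(p)=0$. Write $h=h_i$, $\phi=\phi_i$
and $w=z_{i+1}$. Let $E\subset K$ be the field generated over $\mathbb{R}$ by
$z_1,\dots,z_n$ and by the $\phi_j$, $j\neq i$, with all their partial
derivatives. The next two lemmas assume:
\begin{itemize}
\item[(H)] the series $\phi$ and all its partial derivatives with respect to
$z_1,\dots,z_i,w,x$ are algebraically independent over $E$.
\end{itemize}

The function $h$ can replace $v_1$ as a variable of $\mathcal O$. Localizing
$\mathcal O$ at $(h)$ gives a discrete valuation ring $R\subset K$, stable under
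$D$. Its residue field $L$ is the field of fractions of the series in the
remaining variables, and it contains $E$. The residue of $g\in R$ is denoted by
$\bar g$. One obtains $d\bar g$ from $dg$ by setting $h=0$ and $dh=0$. The
function $\dot h$ is a unit of $R$. By (H), so are $\phi_w$, $\phi_{ww}$ and the
$h_j$, $j\neq i$.

For a closed $I$, let $L_I$ be the field of residues of $K_I\cap R$, and let
$\bar I$ be the $L$-span of $dL_I$. Then $\dim\bar I\leq\dim I$, and
\begin{equation}\label{unit}
\dim\bar I=\dim I\ \Longrightarrow\ \text{all nonzero elements of $K_I$ are
units of $R$.}
\end{equation}
Indeed, if $g\in K_I$ had valuation $m>0$, then $h^{1-m}dg\in I$ would be a
nonzero multiple of $dh$ modulo $h$. It would thus be independent of the
differentials of lifts of coordinates of $\bar I$.

Let $\widetilde\Omega$ be the $L$-vector space with basis $du$. A form whose
coefficients in the basis $du$ lie in $R$ has a reduction in
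$\widetilde\Omega$, denoted by the same symbol. Let $\pi$ be the linear map on
$\widetilde\Omega$ defined by $\pi(du)=d\bar u$. Orders are now taken relative
to $Z$.

\begin{lemma}\label{kernel}
The ring $S\subset R$ generated over $\mathbb{R}$ by $u$, by $z_1,\dots,z_i$
and, for $j<i$, by $1/h_j$, $\phi_j$ and its partial derivatives, is stable
under $D$ and the $\partial/\partial u$. The kernel of $\pi$ has a basis of two
forms $\eta_1,\eta_2$. In $\widetilde\Omega$, the forms
\[
dz_{q+1},\ \dots,\ dz_i,\ \eta_1,\ \eta_2
\]
have orders $r=1,\dots,i-q+2$, and their parts of highest order are nonzero
multiples of $dz_q^{(r)}-\bar z_{q+1}dx^{(r)}$.
\end{lemma}
\begin{proof}
Solve \eqref{lin} for $dz_{j+1}$, successively for $j=q,\dots,i-1$. This gives
the assertions on $S$ and on the $dz_j$. It also shows that the $R$-span of the
$du$ has as a basis the forms $dz_1,\dots,dz_i$, the $dx^{(r)}$, $r\geq0$, and
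the $dz_i^{(r)}$, $r\geq1$.

Let $W$ be the $R$-span of $dz_1,\dots,dz_i$ and the $dx^{(r)}$. Since the $h_j$,
$j>i$, are units, the $dw^{(r)}$, $r\geq0$, form a basis modulo $W$ of the
$R$-span of $dz,dv,d\dot v,\dots$. Differentiating row $i$ of \eqref{lin} gives,
modulo $W$ and $h$,
\[
d\dot z_i\equiv0,\qquad dz_i^{(r)}\equiv(r-1)\dot h\,dw^{(r-2)}+\cdots
\quad\text{for }r\geq2,
\]
where the dots stand for lower derivatives of $w$. So setting $h=0$ creates
exactly one relation $\eta_1$. It is $d\dot z_i$ plus a combination of
$dz_1,\dots,dz_i,dx,d\dot x$. Setting $dh=0$ creates exactly one more, $\eta_2$.
Since the coefficient of $dw$ in $dh$ is $\phi_{ww}$, it can be taken as
$d\ddot z_i$ plus a combination of $dz_1,\dots,dz_i,dx,d\dot x,d\ddot x$.
\end{proof}

\begin{lemma}\label{count}
Let $I$ be algebraic, and suppose that $d\bar z_j\notin\bar I$ for some
$j\leq i$. Then $\dim\bar I=\dim I$, and all nonzero elements of $\A(I)$ are
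units of $R$.
\end{lemma}
\begin{proof}
Take any $e\geq i-q+2$ with $I\subset Z_e$, and let $u_1,\dots,u_M$ be the
members of $u$ of order at most $e$. Let $\varrho$ be the rank of the
$d\bar u_\nu$ modulo $\bar I$, and $\tau$ the transcendence degree of the
$\bar u_\nu$ over $L_I$. Lemma~\ref{kernel} gives
$\varrho\geq M-2-\dim\bar I$. An algebraic relation over $K_I$ can be scaled so
that its reduction is nontrivial. Hence Proposition~\ref{alg} gives
$\tau\leq M-\dim I$.

One claims that $\tau\geq\varrho+2$. Suppose not. Number the $u_\nu$ so that
$d\bar u_1,\dots,d\bar u_\varrho$ are independent modulo $\bar I$ and the
expansion of $d\bar z_j$ involves $d\bar u_1$. Choose a linear functional
$\partial$ on the differentials of $L$ that annihilates
$\bar I,d\bar u_2,\dots,d\bar u_\varrho$ and has $\partial\bar u_1=1$. Then
$\partial\bar x=0$ and $\partial\bar z_j\neq0$.

As $\tau\leq\varrho+1$, all the $\bar u_\nu$ are algebraic over
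$L_0(\bar u_1,\psi)$, for some $\psi\in L$ and some finitely generated extension
$L_0$ of $\mathbb{R}$ annihilated by $\partial$. Therefore the field
\[
E_r=E\big(\partial^s\bar u_\nu,\ \partial^s\bar w\ \big|\ s\leq r,\ \nu\leq M\big)
\]
has transcendence degree at most $2r+r_0$ over $E$, with $r_0$ independent of
$r$. By Lemma~\ref{kernel}, it contains $\partial^s\bar g$, $s\leq r$, for every
$g\in S$ of order at most $e$.

Bars are omitted in the rest of the proof of the claim. In the space of the
arguments $(z_1,\dots,z_i,w,x)$ of $\phi$, consider the vectors
\[
V_1=(\partial z_1,\dots,\partial z_i,\partial w,0),\quad V_2=(0,\dots,0,1,0),
\quad V_3=(\dot z_1,\dots,\dot z_i,0,\dot x).
\]
They are independent, because $\partial z_j\neq0$ and $\dot x=-\phi_w\neq0$. Row
$i$ of \eqref{tf}, the equation $h=0$ and the time derivative of row $i$ give,
in $L$,
\[
\phi=\dot z_i-w\dot x,\qquad \phi'(V_2)=-\dot x,\qquad
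\phi'(V_3)=\ddot z_i-w\ddot x.
\]
Here and below, $\phi'$ and $\phi^{[s]}$ are the first and $s$-th differentials
of $\phi$. For $1\leq s\leq r$, apply $\partial^s$ to the first equation and
$\partial^{s-1}$ to the other two. The results are affine equations over $E_r$
for the partial derivatives of $\phi$ of order at most $s$. Their parts of order
$s$ are
\[
\phi^{[s]}(V_1,\dots,V_1,V_m),\qquad m=1,2,3,
\]
which are independent linear forms. This gives $3r$ independent equations. So
the transcendence degree over $E$ of the partial derivatives of order at most
$r$ falls short of their number by at least $3r-(2r+r_0)$. For $r>r_0$ this
contradicts (H), and the claim is proved.

It follows that
\[
M-\dim I\leq M-\dim\bar I\leq\varrho+2\leq\tau\leq M-\dim I,
\]
with equality throughout. By \eqref{unit}, the valuation is trivial on $K_I$.
Since $\tau=M-\dim I$, some transcendence basis of $K_I(u_1,\dots,u_M)$ over
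$K_I$ has algebraically independent residues over $L_I$. The valuation is
therefore trivial on the field that this basis generates over $K_I$, and on its
algebraic extensions. As $e$ is arbitrarily large, it is trivial on $\A(I)$.
\end{proof}

\begin{theorem}\label{main}
Consider system \eqref{tf} with $n\geq8$. Let $6\leq i\leq n-2$ and let $p$ be
a point with $h_i(p)=0$. If the Taylor series at $p$ of $\phi_1,\dots,\phi_{n-2}$
satisfy (H) for this $i$, then \eqref{tf} is not flat at $p$.
\end{theorem}

\begin{remark}
Condition (H) involves only the state component of $p$. It says that the Taylor
series of $\phi_i$ satisfies no algebraic partial differential equation over
$E$. The bound $i\geq6$ ensures that $i-q\geq3$, which exceeds the size of the
steps in Proposition~\ref{chain}.
\end{remark}

\begin{proof}
Suppose that \eqref{tf} is flat at $p$, and take the chain of
Proposition~\ref{chain}. One shows by induction that each member $I$ satisfies
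\begin{equation}\label{good}
d\bar z_{q+1},\dots,d\bar z_i\text{ are independent modulo }\bar I.
\end{equation}
This is clear for $Z$. Let $I\neq Z$, and assume \eqref{good} for the earlier
members. The predecessor $J$ of $I$ has $\dim\bar J=\dim J$ by
Lemma~\ref{count}, so $\dim\bar I\leq\dim\bar J+2$. As $i-q\geq3$, not all the
forms in \eqref{good} lie in $\bar I$. Thus Lemma~\ref{count} applies to $I$ as
well, and $\A(I)\subset R$.

By Proposition~\ref{alg}, $I$ has a basis whose coefficients in the $du$ lie in
$\A(I)$. A form in $Y_l$ of order $r\geq1$ is annihilated by $\xi_r$, so its
part of highest order is a multiple of $da^{(r)}-\mu\,db^{(r)}$. By Gaussian
elimination over $\A(I)$, the basis can be taken to consist of
$dz_1,\dots,dz_q,dx$ and of forms of distinct orders $r\geq1$ with exactly these
highest parts. Their reductions span a space
$\widetilde I\subset\widetilde\Omega$ with $\bar I\subset\pi(\widetilde I)$.

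Suppose that \eqref{good} fails. Then $\widetilde I$ contains a nonzero
combination of $dz_{q+1},\dots,dz_i,\eta_1,\eta_2$. Comparing highest parts by
means of Lemma~\ref{kernel}, one finds that $(a,b)=(z_q,x)$ and
$\bar\mu=\bar z_{q+1}$. Row $q$ of \eqref{tf} then gives $\bar\chi=\bar\phi_q$.
Since $K_{I_1}\subset R$, the space $\bar I_1$ is spanned by $\bar Z$,
$d\bar\mu$ and $d\bar\chi$. Hence
\[
\dim I_1=\dim\bar I_1=\dim Z+1.
\]
So $I_1=Z+K(d\dot a-\mu\,d\dot b)$, and $d(\mu-z_{q+1})$ lies in
\[
G=Z+DZ=\spn\{dz_1,\dots,dz_{q+1},dx,d\dot x\}.
\]
The residue of $\dot x$ is $-\phi_w$ and $\phi_{ww}\neq0$, so
$\dim\bar G=\dim G$. The function $\mu-z_{q+1}$ has residue zero, and hence it
vanishes by \eqref{unit}. But then $dz_{q+1}\in Y_l$, against the choice of $q$.
This proves \eqref{good}.

Lemma~\ref{count} therefore applies to the last member $Y_l$. By
Proposition~\ref{alg}, $\A(Y_l)$ contains all the $y_\nu^{(j)}$ and the partial
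derivatives of $u$ with respect to them. For any finite subfamily of $u$, this
Jacobian matrix has full rank over $K$, so one of its maximal minors is a unit
of $R$. Since $y$ is a flat output at $p$, the $dy_\nu^{(j)}$ form a basis of
the $R$-span of $dz,dv,d\dot v,\dots$. Thus the $du$ remain independent when one
sets $h=0$, and setting $dh=0$ creates at most one relation. This gives
$\dim\ker\pi\leq1$, which contradicts Lemma~\ref{kernel}.
\end{proof}

Condition (H) holds generically, in the following sense. The space of drifts
$(\phi_1,\dots,\phi_{n-2})$ is given the $\mathcal C^\infty$ compact-open
topology.

\begin{corollary}\label{gen}
Let $n\geq8$. For a residual set of drifts, \eqref{tf} is not flat at any point
where $h_6\cdots h_{n-2}=0$. For these drifts:
\begin{enumerate}[1)]
\item at a point where $h_1\cdots h_5\neq0$, the system is flat if and only if
$h_6\cdots h_{n-2}\neq0$;
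\item the flatness domain is disconnected;
\item $P$ is hyper-regular on an open dense part of each hypersurface $h_i=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that the Taylor coefficients of the $\phi_j$ at a state $z^*$ are
algebraically independent over $\mathbb{Q}$. Let $\Psi$ be a real polynomial in
$z$, the $\phi_j$ and their partial derivatives that vanishes as a series at
$z^*$. The coefficients of $\Psi$ and the coordinates of $z^*$ are finite in
number. So, for some $r$, the Taylor coefficients of order greater than $r$ are
algebraically independent over the field generated by those numbers and the
remaining Taylor coefficients. Hence $\Psi$ vanishes on all polynomial drifts
with the same $r$-jet at $z^*$. At a state with $z_1\neq z_1^*$, such drifts
have arbitrary finite jets. Therefore $\Psi=0$, and (H) holds at $z^*$ for every
$i$.

This algebraic independence, required at all $z^*\in\mathbb{Q}^n$, is a
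countable family of open and dense conditions. The points of $h_i=0$ with
rational state are dense in that hypersurface, and the complement of the
flatness domain is closed. Theorem~\ref{main} thus gives the first assertion,
and 1) follows from Theorem~\ref{reg}. The flatness domain is the union of its
nonempty open parts $h_6>0$ and $h_6<0$, which gives 2). Finally,
$h_j-h_i\neq0$ at rational states for $j\neq i$, so 3) follows from
Proposition~\ref{hyp}.
\end{proof}

The two examples below show what these results add to the known criterion and
what they imply for motion planning.

\begin{example}\label{ex1}
Let $n=8$ and assign distinct primes $p_\alpha$ to the multi-indices
$\alpha\in\mathbb{N}^8$. Take
\[
\phi_1=\dots=\phi_5=0,\qquad
\phi_6(z)=\sum_\alpha e^{-\sqrt{p_\alpha}}\,\frac{z^\alpha}{\alpha!}.
\]
The function $\phi_6$ is entire. Its Taylor coefficients are algebraically
independent over $\mathbb{Q}$ by the Lindemann--Weierstrass theorem. The
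argument in the proof of Corollary~\ref{gen}, applied to $\phi_6$ alone, gives
(H) at the origin. By analyticity, (H) holds at every state. Hence, where
$v_1\neq0$, the system is flat if and only if
\[
v_1+\partial\phi_6/\partial z_7\neq0.
\]
Take $z=0$ and $v_1=-\partial\phi_6/\partial z_7(0)\neq0$, and choose $\dot v_1$
so that $\dot h_6\neq0$. At such a point $P$ is hyper-regular by
Proposition~\ref{hyp}, and yet the system is not flat. So the converse of
Theorem~\ref{klo} fails for analytic systems that are flat on an open dense
set, which answers \cite[Remark~4]{KLO18}.
\end{example}

\begin{example}\label{ex2}
Let $n=8$ and start from $\phi_j=z_{j+1}$, $j\leq5$, and $\phi_6=z_7z_8$. At the
equilibria $z=(0,\dots,0,\pm1)$, $v=0$, one has $h_1=\dots=h_5=1$ and
$h_6=\pm1$. By the implicit function theorem, two nearby equilibria with the
same signs exist after any sufficiently small perturbation of the drift. Choose
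the perturbed drift in the residual set of Corollary~\ref{gen}. The system is
flat at both equilibria, with the same flat output $(z_1,z_8)$, and its control
vector fields are bracket generating. However, $h_6$ changes sign along every
smooth rest-to-rest motion from one equilibrium to the other. No such motion
can be covered by flat charts, whatever flat outputs are used.
\end{example}

\section{Conclusion}
For $n\geq8$ and a generic drift, the regularity conditions $h_i\neq0$,
$i\geq6$, of the triangular form \eqref{tf} cannot be removed by any smooth
time-invariant flat output, and the linearized system does not account for this
obstruction. Two cases are left open. For $i\leq5$, a single step of the chain
in Proposition~\ref{chain} may be too large for the argument, and the bound
$i\geq6$ is not claimed to be sharp. For drifts that violate (H), such as
polynomial ones, the count in Lemma~\ref{count} gives no contradiction.
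Proposition~\ref{chain} itself holds for every drift, and it may be useful in
both cases.

\end{document}
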